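\documentclass[11pt,a4paper]{article}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}[definition]{Remark}
\theoremstyle{plain}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{theorem}[definition]{Theorem}
\numberwithin{equation}{section}

\newcommand{\E}{\mathrm{E}}

\title{On the short-term stability of\\ Work Stealing and Spreading: a counting proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Work Stealing and Spreading is a synchronous scheduler in which idle processors steal work and busy processors try to donate the work they generate.
Rito and Paulino proved that it is algorithm short-term stable when the ratio of idle processors lies in $[0.7375,1)$.
This means that, in such a round, the total backlog of the processors that have one (if there are any) decreases in expectation, while every other processor ends the round with a bounded amount of work.

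We give a short, self-contained proof that compares two counts, the failed donations and the successful steals.
It uses linearity of expectation and ends in a quadratic inequality.
In the same model, it yields the larger interval $[\sqrt3-1,1)$, where $\sqrt3-1\approx0.732$, and it does not need the original assumption that competing donations are resolved uniformly at random.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A scheduler for structured parallel computations must move work from the processors that generate it to the processors that lack it.
Work Stealing (WS) leaves this task to the idle processors, which take work from the deques of random victims~\cite{BL99,ABP01}.
Although its expected execution time is asymptotically optimal, WS can let work pile up in a few deques while most processors are idle.
Rito and Paulino~\cite{RP18} captured this with a criterion called \emph{algorithm short-term stability}, and showed that WS fails it.
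Their main theorem~\cite[Theorem~4.9]{RP18} says that a variant, Work Stealing and Spreading (WSS), meets the criterion whenever the ratio $\alpha$ of idle processors lies in $[0.7375,1)$.

Their proof bounds the expected outflow of each processor separately.
It develops a calculus for sets of migrating nodes, reduces to the case where every busy processor donates, and analyzes a balls-and-bins process with recoloured bins.
This leads to the inequality
\[
  1-e^{-\alpha}+\frac{\alpha^2}{1-\alpha}\bigl(1-e^{-(1-\alpha)}\bigr)>1,
\]
which is verified by three differentiations and a numerical evaluation with a margin of about $6\cdot10^{-5}$.

None of these steps is needed if one counts over all the backlogged processors at once.
Their deques gain a node for each failed donation and lose one for each successful steal.
A steal can also make a donation fail, because the thief is no longer available to receive it.
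We therefore keep the number of steals as an unknown and bound the failed donations in terms of it.
For $\alpha\ge\sqrt3-1$ this gives
\[
  \E[\text{failed donations}]\le(1-\alpha)(3+\alpha)\,\E[\text{successful steals}],
\]
and the factor on the right is at most $1$.

The paper contains the following, all in the synchronous model of~\cite{RP18}:
\begin{itemize}[noitemsep,topsep=3pt]
\item A proof that WSS is algorithm short-term stable with respect to $[\sqrt3-1,1)\supset[0.7375,1)$, for any number $P\ge2$ of processors and any rule for resolving competing donations (Section~\ref{sec:wss}).
\item A proof, from the same count, that WS violates the criterion at each of the ratios $1/P,\dots,(P-1)/P$ (Section~\ref{sec:ws}). The result on WSS does not depend on it.
\end{itemize}
A strict decrease is required only in rounds that have some backlog, a proviso left implicit in~\cite{RP18} (Remark~\ref{rem:empty}).
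We take the definitions and the algorithms from that paper, but none of its results.

\section{The stability criterion}
\label{sec:criterion}

A \emph{computation} is a dag with one root, one sink and out-degree at most two.
A node is \emph{ready} if it has not been executed but all its predecessors have, and the execution that makes it ready \emph{enables} it.
The computation is run by $P\ge2$ synchronous processors in \emph{rounds} of $L\ge1$ steps, and a processor executes at most one node per round.
Each ready node is \emph{attached} to exactly one processor.

Let $R_t(p)$ be the set of nodes attached to $p$ when round $t$ starts, and let $C_t(p)\subseteq R_t(p)$ be the set of nodes that $p$ executes in that round.
The processor is \emph{idle} in round $t$ if $C_t(p)=\emptyset$, and \emph{busy} otherwise.
Write $\alpha_t$ for the ratio of idle processors.
The \emph{backlog} of a set $X$ of processors is
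\[
  Q_t(X)=\sum_{p\in X}|R_t(p)\setminus C_t(p)|.
\]
Let $U_t$ be the set of processors with positive backlog, called \emph{non-self-stable} in~\cite{RP18}.
All probabilities and expectations concerning round $t$ are conditional on the execution up to the start of that round.

\begin{definition}[{\cite[Definition~2.11]{RP18}}]
\label{def:stable}
A scheduler is \emph{algorithm short-term stable} with respect to an interval $I\subseteq(0,1)$ if, for every computation and every round $t$ with $\alpha_t\in I$:
\begin{enumerate}[label=(\alph*),noitemsep,topsep=3pt]
\item $\E[Q_{t+1}(U_t)]<Q_t(U_t)$, provided that $U_t\neq\emptyset$; and
\item $|R_{t+1}(p)|\le L+1$ for every $p\notin U_t$.
\end{enumerate}
\end{definition}

\begin{remark}
\label{rem:empty}
The proviso in (a) is not written in~\cite{RP18}, but the theorem there needs it too.
If $U_t=\emptyset$, as in the first round of every execution, the inequality reads $0<0$.
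\end{remark}

\section{A method to count the backlog}
\label{sec:method}

\subsection{The schedulers}

Each processor has a deque, at most one \emph{assigned} node, and a flag.
Between rounds, its attached nodes are the assigned node and the nodes in its deque.
Initially all deques are empty, one processor is assigned the root and has flag \textsc{working}, and all other flags are \textsc{idle}.
A round of WSS~\cite[Algorithm~2]{RP18} has three phases, each of which ends everywhere before the next begins.

\begin{description}[leftmargin=0cm,itemsep=3pt,topsep=5pt]
\item[Phase I]
A processor with an assigned node executes it, enabling at most two nodes.
Every other processor is a \emph{thief}: it picks a random victim and calls \textit{popTop} on the victim's deque.
If it obtains a node, that node becomes its assigned node and it sets its flag to \textsc{working}.

\item[Phase II]
A processor that enabled any nodes makes one of them its assigned node.
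If it enabled two, it is a \emph{donor} of the other: it picks a random target and tries, by compare-and-swap, to change the target's flag from \textsc{idle} to its own identifier.

\item[Phase III]
A donor whose attempt failed pushes the node onto its own deque.
A processor whose flag names a donor takes the donated node as its assigned node and sets its flag to \textsc{working}.
A processor whose execution enabled nothing takes its next assigned node from the bottom of its deque; if the deque is empty, it sets its flag to \textsc{idle}.
\end{description}

Victims and targets are uniform over all $P$ processors, and independent of one another and of the past.
When several donors target the same \textsc{idle} flag, exactly one succeeds.
This winner is uniformly random in~\cite{RP18}; here it may be chosen arbitrarily.
WS is the same scheduler without donations, so the second enabled node is always pushed.

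The deques have the semantics of~\cite{ABP01}: calls that do not abort behave as in a serial execution, and only \textit{popTop} can abort, which it may do only if another call removes the top node while it runs.
Hence \emph{a non-empty deque that is picked by some thief loses at least one node in Phase~I}.
Indeed, if it lost none, no call would abort, and the first call would return a node.

The first lemma identifies the backlog and settles condition (b).

\begin{lemma}
\label{lem:state}
Under WS and WSS, every processor starts every round either with an assigned node and flag \textsc{working}, or with no attached node and flag \textsc{idle}.
A processor that starts a round with an empty deque ends it with at most two attached nodes.
\end{lemma}

\begin{proof}
The first statement holds initially; suppose it holds when a round starts.
A processor of the first kind does not steal, and its flag is \textsc{working} throughout Phase~II, so it gains only the at most two nodes that it enables.
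It ends the round with an assigned node unless it finds its deque empty, and then it sets its flag to \textsc{idle}.
A processor of the second kind pushes nothing and gains at most one node, because a successful steal blocks donations to it.
If it gains one, that node is assigned and the flag becomes \textsc{working}; otherwise nothing changes.
Both statements follow by induction.
\end{proof}

Thus the idle processors are exactly the thieves, a processor's backlog is the size of its deque, and $U_t$ consists of the processors with non-empty deques, all of which are busy.

From now on, fix a round $t$ and the execution before it, and write
\[
  \alpha=\alpha_t,\qquad U=U_t,\qquad b=(1-\alpha)P,\qquad u=|U|\le b.
\]
Let $S$ be the number of successful steals in the round, and let $F$ be the number of nodes pushed by members of $U$.
Under WSS, $F$ counts the failed donations of members of $U$.
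Every stolen node comes from $U$, since all other deques are empty during Phase~I.
Therefore
\begin{equation}
\label{eq:count}
  Q_{t+1}(U)-Q_t(U)\le F-S,
\end{equation}
with equality if no member of $U$ takes a node from the bottom of its deque.

\subsection{The performance of Work Stealing}
\label{sec:ws}

This count already gives the negative result of~\cite[Theorem~3.10]{RP18}.
We state it for the ratios $k/P$, since an interval containing none of them imposes no condition.

\begin{theorem}
\label{thm:ws}
WS on $P\ge2$ processors is not algorithm short-term stable with respect to any interval that contains one of $1/P,\dots,(P-1)/P$.
\end{theorem}

\begin{proof}
Take a complete binary tree of height $P$ and join its leaves to a sink.
A node executed in round $t$ (counting from $0$) has depth at most $t$.
So, in each of the rounds $0,\dots,P-1$, every busy processor enables two nodes, pushes one, and stays busy.
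Round $1$ has one busy processor.
In each of the rounds $1,\dots,P-2$, with positive probability one thief picks the root's processor and all other thieves pick themselves, which adds exactly one busy processor.
Hence, for each $b\in\{1,\dots,P-1\}$, with positive probability round $b$ has exactly $b$ busy processors and $U\ne\emptyset$.
In that round $F=u$, equality holds in~\eqref{eq:count}, and $\E[S]\le\alpha P\cdot u/P=\alpha u$.
The backlog of $U$ thus grows in expectation by at least $(1-\alpha)u>0$.
\end{proof}

\section{The performance of Work Stealing and Spreading}
\label{sec:wss}

By~\eqref{eq:count}, it suffices to show that $\E[F]<\E[S]$.
We begin with the steals.

\begin{lemma}
\label{lem:steals}
If $(1+\alpha)^2\ge3$ and $u\ge1$, then $\E[S]>u/2$.
\end{lemma}

\begin{proof}
The hypothesis gives $e^{\alpha}>1+\alpha+\alpha^2/2\ge2$.
So a given member of $U$ is missed by all $\alpha P$ thieves with probability $(1-1/P)^{\alpha P}\le e^{-\alpha}<1/2$.
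If it is not missed, it loses a node.
\end{proof}

Next we bound the failed donations in terms of the steals.

\begin{lemma}
\label{lem:failures}
Under WSS, $\displaystyle \E[F]\le\frac uP\Bigl(b+\E[S]+\alpha\bigl(b-\tfrac u2\bigr)\Bigr)$.
\end{lemma}

\begin{proof}
Let every busy processor draw a target in Phase~II, ignoring it if it has nothing to donate.
A donation from $U$ can fail in two ways.

\emph{The target's flag is \textsc{working}.}
After Phase~I there are exactly $b+S$ such flags.
The targets are independent of Phase~I, so the expected number of these failures is at most $u(b+\E[S])/P$.

\emph{Another donor wins the target's flag.}
Charge the failure to the unordered pair formed by the loser and the winner; no pair is charged twice.
There are $u(b-u)+\binom u2\le u(b-u/2)$ pairs of busy processors with a member in $U$.
Such a pair is charged only if its two members draw the same thief, which has probability $\alpha P/P^2=\alpha/P$.
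So the expected number of these failures is at most $\alpha u(b-u/2)/P$.
\end{proof}

The main theorem follows by substituting the first bound into the second.

\begin{theorem}
\label{thm:wss}
For every $P\ge2$ and every rule for choosing among competing donors, WSS is algorithm short-term stable with respect to $[\sqrt3-1,1)$, and hence with respect to $[0.7375,1)$.
\end{theorem}

\begin{proof}
Condition (b) holds by Lemma~\ref{lem:state}, as $2\le L+1$.
For (a), let $(1+\alpha)^2\ge3$ and $u\ge1$.
Using Lemma~\ref{lem:failures}, then $u<2\,\E[S]$, and then $u\le b=(1-\alpha)P$, we obtain
\begin{align*}
  \E[F]
  &\le\frac uP\Bigl((1+\alpha)b-\frac{\alpha u}{2}\Bigr)+\frac uP\,\E[S]\\
  &<\frac{2(1+\alpha)b+(1-\alpha)u}{P}\,\E[S]\\
  &\le(1-\alpha)(3+\alpha)\,\E[S].
\end{align*}
Since $(1-\alpha)(3+\alpha)=4-(1+\alpha)^2\le1$, we have $\E[F]<\E[S]$, and~\eqref{eq:count} gives (a).
Finally, $1.7375^2>3$, so $0.7375>\sqrt3-1$.
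\end{proof}

\section{Related work}
\label{sec:related}

The closest work is that of Rito and Paulino~\cite{RP18}, to whom the criterion, the algorithm and the original forms of both theorems are due.
We know of no other proof of their theorem on WSS.
Lemma~\ref{lem:state}, the balance of inflow against outflow, and the estimate $1-e^{-\alpha}$ behind Lemma~\ref{lem:steals} all have counterparts in their paper.
The difference lies in the treatment of donations.
They count every thief that picks a busy victim as unavailable for donations, yet credit each victim with at most one steal, and this loss makes a precise occupancy estimate necessary.
Here the same variable $S$ measures both effects, which leaves enough room to bound contention by counting pairs.
Their argument also shows that the backlog of each individual member of $U$ decreases in expectation.
That is not part of the criterion or of their theorem, and we do not claim it.

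Most analyses of WS concern complete executions.
Blumofe and Leiserson~\cite{BL99} and Arora \textit{et al.}~\cite{ABP01} bounded the expected execution time using balls-and-bins arguments, and Gu \textit{et al.}~\cite{GNS21} later gave a simplified analysis.
Berenbrink \textit{et al.}~\cite{BFG03} proved long-term stability for work stealing with randomly generated independent tasks.
These results address different questions from the one-round behaviour studied here.

The probabilistic devices we use are standard.
Bounding losses by the expected number of colliding pairs is familiar from hashing~\cite{FKS84}.
Stealing and donating also resemble the pull and push operations of rumour spreading, where the independence of the two operations is likewise used to compute the expected progress in one round; see, for instance, Daknama \textit{et al.}~\cite{DPR19}.

\section{Conclusion}
\label{sec:conclusion}

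The short-term stability of WSS comes down to one comparison: when some processor has a backlog and the idle ratio is at least $\sqrt3-1$, the backlogged processors expect to lose more nodes to thieves than they fail to donate.
The comparison holds however competing donations are resolved.
We do not claim that $\sqrt3-1$ is the best threshold, and the argument still relies on the synchronization of phases.

\end{document}
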